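# CONCEPT ENVELOPES WITHOUT SPURIOUS MINIMA: A QUADRATIC THRESHOLD FOR BALANCED SINGLE-INDEX TASKS AT SMALL PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance separation can make the full concept subspace globally optimal, but the subspace is fitted by local search. We ask how far this guarantee of Concept Envelope extends to local minimizers. We study the population objective with $s$ concepts, one predictive direction, and concept variances above the residual variance. An instance is *benign* if, at arbitrarily small penalty weights, every local minimizer is global. We prove that the squared task coefficients of a benign instance are ordered like the concept variances, so a uniformly random task is benign with probability at most $1/s!$. Conversely, every strictly ordered task is benign for a suitable Gaussian model. Let $\kappa$ be the condition number of the concept covariance in excess of the residual variance. When the squared coefficients lie within a fixed factor $\rho>1$ of each other, the least $\kappa$ that permits a benign instance is $s^{2+o(1)}$. For unrestricted coefficients, $\kappa\ge s^{\pi/(\pi-1)-o(1)}$ is still necessary.

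## 1 INTRODUCTION

A predictor may need only one direction of an embedding even when that direction mixes many concepts. Concept Envelope (Anonymous, 2026) retains the other concept directions by penalizing covariance between a learned subspace and its complement, following the envelopes of Cook et al. (2010). Proposition 2 of that paper shows that, under a rank condition, every positive penalty weight makes the global minimizers contain the whole concept subspace.

The method is trained by gradient steps, so its success also depends on local minimizers. A local minimizer can predict almost optimally and still omit a concept. The natural strengthening of Proposition 2 would exclude such points. We show that this strengthening is sometimes true, and that it requires a special concept spectrum.

**The main observation is that an omitted direction can slide along the concept spectrum without affecting prediction.** It can be restored by a descent step only near the bottom of the spectrum. The penalty must therefore decrease all the way down. This forces the spectral weights to stay ordered under a whole family of rank-one perturbations, which in turn forces the eigenvalues to spread out.

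**Our contributions.** All results concern the population objective with one predictive direction and concept variances above the residual variance. First, we characterize, up to ties, the task coefficients for which some spectrum has no spurious local minimizer at small penalty weights. Second, for coefficients of comparable size, we prove that the required condition number is $s^{2+o(1)}$, with a lower bound for every instance and a matching Gaussian construction. Third, we prove a superlinear lower bound for arbitrary coefficients. Fourth, we give a weaker obstruction that holds at every penalty weight.

**Relation to prior work.** Local optima are a recognized difficulty for likelihood-based envelopes. Cook & Zhang (2014) address them by extracting directions sequentially, and Cook et al. (2015) by choosing consistent starting values. Neither characterizes the instances without local optima. Sharp landscape thresholds are known in matrix recovery (Zhang et al., 2019), and benign landscapes in variants of PCA (Wang et al., 2026). We know of no such result for covariance separation.

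The function $\eta$ in Appendix A.2 is a constrained version of the singular-value function in Eising's (1984) formula for the distance to uncontrollability. Burke et al. (2004) bound the number of components of that function's sublevel sets. Our construction combines Stieltjes' electrostatic description of Laguerre zeros (Szegő, 1975, Section 6.7) with a weighted form of the Calogero–Moser commutator identity (Moser, 1975). The passage from second-order stationarity to stationarity on a convex set follows Burer & Monteiro (2005). Proposition 1 uses the spectral binning of the Weyl–von Neumann theorem (Kato, 1995, Chapter X).

## 2 CONCEPT ENVELOPE LANDSCAPE

**Population objective.** Let $X=AC+\xi\in\mathbb R^d$, where $A\in\mathbb R^{d\times s}$ has orthonormal columns and $s\ge2$. The residual $\xi$ is independent of $(C,Y)$ and orthogonal to $\operatorname{span}(A)$, and $X$ has covariance $\Sigma_X$. Over orthogonal projectors $P$ of rank $u$, the objective of Proposition 2 in Anonymous (2026) is

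$$\mathcal L_\lambda(P)=R(P)+\lambda\,\mathcal C(P),\qquad \mathcal C(P)=\|P\Sigma_X(I-P)\|_F^2 .$$

Here $R(P)$ is the best risk attainable from $PX$, with minimum $R^\star$. We allow any $u$ with $s\le u\le d-s$. The task has one predictive direction $Ab$.

**Spectral parameterization.** Put $\sigma^2=\|\operatorname{Cov}(\xi)\|_{\rm op}$ and $H=\operatorname{Cov}(C)-\sigma^2I$. Condition 1, stated in Appendix A.1, consists of the identification and rank assumptions of Proposition 2, lower semicontinuity of $R$, and $H\succ0$. Under it, $H$ has eigenvalues $0<h_1<\dots<h_s$, and the squared coordinates $w_j$ of $b$ in its eigenbasis are positive. The *condition number* is $\kappa=h_s/h_1$ and the *imbalance* is $\max_jw_j/\min_jw_j$. A *Gaussian instance* also has Gaussian concepts, an isotropic Gaussian residual, a linear response and squared loss (Condition 2).

**Benign instances.** A local minimizer is *spurious* if it is not global. An instance is *benign* if there are arbitrarily small $\lambda>0$ with no spurious local minimizer. It is *strictly benign* if, for all sufficiently small $\lambda>0$, every critical point with positive semidefinite Hessian is a global minimizer. Our lower bounds use the weaker notion and our constructions satisfy the stronger one.

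**Geometric motivation.** Take a Gaussian instance and a unit vector $n\perp b$. Write $x=n^\top Hn$ and $\eta=\|(H-x)n\|$. Rotating a fraction $t$ of the direction $An$ into the residual leaves the risk unchanged and gives the penalty $t(x^2+\eta^2)-t^2x^2$. If $x>\eta$, this is decreasing at $t=1$. Restoring the omitted direction then requires crossing a barrier.

## 3 CONSTRUCTION

Given positive weights $w_1,\dots,w_s$, minimize

$$\frac12\sum_jw_jx_j-\sum_{i<j}w_iw_j\log(x_j-x_i)\qquad\text{over }0=x_1<x_2<\dots<x_s .$$

This function has positive definite Hessian and diverges at the boundary and at infinity. Its unique minimizer depends continuously on $w$ and satisfies

$$\sum_{i\ne j}\frac{w_i}{x_j-x_i}=\frac12,\qquad j=2,\dots,s.\tag{1}$$

Set $H_0=\operatorname{diag}(x_1,\dots,x_s)$ and $b_j=\sqrt{w_j}$. Our examples have $H=H_0+\epsilon I$ or $H=H_0+tbb^\top$, with strictly increasing weights. As the weights approach one, $x_2,\dots,x_s$ approach the zeros of the Laguerre polynomial $L^{(1)}_{s-1}$.

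## 4 THEORETICAL ANALYSIS

We first identify the tasks that can be benign, and then the conditioning they require. Proofs are in Appendix A.

### 4.1 Ordering of Concept Relevance

**Theorem 1** (Ordering criterion).

*(a) Every benign instance satisfying Condition 1 has*

$$w_1\le w_2\le\dots\le w_s,\qquad h_1\le h_2-h_1\le\dots\le h_s-h_{s-1}.$$

*(b) For all $0<w_1<\dots<w_s$, there is a strictly benign Gaussian instance with these weights.*

For fixed $H$ and $b$ uniform on the sphere, all orderings of the weights are equally likely. Such a task is therefore benign with probability at most $1/s!$, whatever the spectrum.

### 4.2 Conditioning Threshold

**Theorem 2** (Conditioning of benign instances). *Let $\delta>0$.*

*(a) For each $\rho\in(1,\infty)$ there is $c_{\rho,\delta}>0$ such that every benign instance satisfying Condition 1 with imbalance at most $\rho$ has*

$$\kappa\ge c_{\rho,\delta}\,s^{2-\delta}.$$

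*(b) For each $\rho\in(1,5]$ and $s\ge2$, there is a strictly benign Gaussian instance with imbalance below $\rho$ and*

$$\kappa<\frac{32\,s^2}{\rho-1}.$$

*(c) There is $c_\delta>0$ such that every benign instance satisfying Condition 1, of any imbalance, has*

$$\kappa\ge c_\delta\,s^{\frac{\pi}{\pi-1}-\delta}.$$

Parts (a) and (b) give the exponent $2$ for every fixed $\rho>1$. The constants do not depend on $u$ or $d$, so enlarging the retained dimension up to $d-s$ does not lower the threshold.

The proofs also describe the failure. If a necessary condition in Theorem 1 or 2 is violated, then for all small $\lambda$ there is a spurious local minimizer $P_\lambda$ with excess risk $O(\lambda)$. It loses a concept direction: $\min_{\|n\|=1}\|P_\lambda An\|\to0$ as $\lambda\to0$.

### 4.3 Arbitrary Penalty Weights

**Proposition 1** (Penalty barrier). *Assume Condition 1. There is a spurious local minimizer for all sufficiently large $\lambda$. If $\kappa<s$, there is one for every $\lambda>0$. Moreover, for every $\lambda>0$, some local minimizer satisfies*

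$$\operatorname{tr}(A^\top PA)\le(\kappa-1)^2+\tfrac32 .$$

Global minimizers have $\operatorname{tr}(A^\top PA)=s$. At bounded $\kappa$, local optimality thus guarantees only a bounded number of the $s$ concept directions.

## 5 DISCUSSION

The rank condition behind global recovery is generic. Recovery at every local minimizer is much more restrictive: at small penalty weights, concepts of larger variance must be at least as relevant, and their variances must spread superlinearly. These are statements about the landscape. They do not rule out a good initialization, and Krylov methods recover the population envelope without this objective (Cook et al., 2013).

Three questions remain open. For unrestricted imbalance, the optimal exponent lies between $\pi/(\pi-1)\approx1.467$ and $2$, and we do not determine it. At intermediate $\lambda$, we prove only the necessary condition $\kappa\ge s$. Finally, we do not treat tasks with several predictive directions.

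## A PROOFS

### A.1 Conditions and Reduction

**Condition 1** (Identified single-index task). *We have $H\succ0$, and $b,Hb,\dots,H^{s-1}b$ span $\mathbb R^s$. On rank-$u$ projectors, $R$ is finite and lower semicontinuous, and $R(P)=R^\star$ exactly when $Ab\in\operatorname{range}(P)$.*

**Condition 2** (Gaussian instance). *In addition, $C$ is Gaussian, $\xi\sim N(0,\sigma^2(I-AA^\top))$ with $\sigma>0$, and $Y=b^\top C+\varepsilon$ with independent noise of finite variance. The loss is squared error.*

In the Gaussian model, the requirements on $R$ follow from formula (5) below. Define

$$V_P=A^\top(I-P)A,\qquad F(V)=\operatorname{tr}(VH^2)-\operatorname{tr}(VHVH),\qquad G(V)=\nabla F(V)=H^2-2HVH .$$

Then $V_P$ lies in $\mathcal K=\{V:0\preceq V\preceq I\}$. Also, $R(P)=R^\star$ exactly when $V_P$ lies in $\mathcal K_b=\{V\in\mathcal K:Vb=0\}$.

**Lemma 1** (Reduction to concept coordinates). *Under Condition 1,*

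$$\mathcal C(P)\ge F(V_P)\ge h_1^2\operatorname{tr}(V_P-V_P^2).$$

*The first inequality is an equality under Condition 2. For each projector $V$ on $\mathbb R^s$, there is a rank-$u$ projector $P$, called a lift of $V$, with $V_P=V$ and $\mathcal C(P)=F(V)$.*

*Proof.* Take an eigenbasis of $\Sigma_X$ whose first $s$ vectors span $\operatorname{span}(A)$, with eigenvalues $\mu_i$. Then $\mathcal C(P)=\sum_{i<j}(\mu_i-\mu_j)^2P_{ij}^2$. Write $V=V_P$. For $i\le s<j$ we have $\mu_i-\mu_j\ge h_i$, and $\sum_{j>s}P_{ij}^2=(V-V^2)_{ii}$. Hence

$$\mathcal C(P)\ge\sum_{i<j\le s}(h_i-h_j)^2V_{ij}^2+\sum_{i\le s}h_i^2(V-V^2)_{ii}=F(V),$$

with equality for an isotropic residual. This gives both inequalities. For the lift, add to $A(I-V)A^\top$ the projector onto $u-s+\operatorname{rank}V\le d-s$ residual eigenvectors. □

Lifting $V=0$ shows that $\min\mathcal L_\lambda=R^\star$. By the rank condition, every global minimizer has $V_P=0$.

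### A.2 Proof of Theorem 1

For $H\succ0$ and $b$ satisfying the rank condition, put

$$\eta(x)=\min\{\|(H-x)n\|:\|n\|=1,\ n\perp b\}.$$

This function is continuous and tends to infinity with $x$. It is positive because no eigenvector of $H$ is orthogonal to $b$. Call $(H,b)$ *monotone* if $\eta(x)\ge\eta(x_0)$ whenever $x\ge x_0>\eta(x_0)$.

A point $V$ of a convex set is *stationary* for a function $\Psi$ if $\langle\nabla\Psi(V),V'-V\rangle\ge0$ for all $V'$ in the set. For $H\succeq0$, call $(H,b)$ *regular* if $F$ has no nonzero stationary point on $\mathcal K_b$. Since $\langle G(V),V\rangle\ge(1-2\|V\|_{\rm op})\operatorname{tr}(HVH)$, for $H\succ0$ and nonzero $V\in\mathcal K$ we have

$$\langle G(V),V\rangle\le0\ \Longrightarrow\ \|V\|_{\rm op}\ge\tfrac12.\tag{2}$$

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3.

For (b), Lemma 4 shows that $(H_0,b)$ is regular. Then $(H_0+\epsilon I,b)$ is regular for small $\epsilon>0$. Otherwise, by (2), there would be stationary points of norm at least $1/2$ along a sequence $\epsilon\to0$, and a limit point would contradict regularity of $(H_0,b)$. The shift preserves the weights, and Lemma 5 completes the proof. □

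**Lemma 2** (One omitted direction). *Assume Condition 1 and that $(H,b)$ is not monotone. For all small $\lambda>0$ there is a spurious local minimizer $P_\lambda$. It has $R(P_\lambda)-R^\star=O(\lambda)$, and $V_{P_\lambda}$ approaches the set of rank-one projectors as $\lambda\to0$.*

*Proof.* Choose $x_0>\eta(x_0)$ with $\eta_0:=\min_{x\ge x_0}\eta(x)<\eta(x_0)$. Consider the pairs $(x,n)$ with $x\ge x_0$, $\|n\|=1$, $n\perp b$ and $\|(H-x)n\|=\eta_0$. Let $\mathcal Z$ be the compact set of their projectors $nn^\top$. Each pair has $x>x_0>\eta_0$, so optimality in $x$ and $n$ gives

$$x=n^\top Hn,\qquad (H-x)^2n-\eta_0^2n\in\operatorname{span}(b).$$

Thus $e=(H-x)n/\eta_0$ is a unit vector orthogonal to $n$. For $y\perp n,b$, we get $n^\top Hy=\eta_0e^\top y$ and $e^\top Hy=xe^\top y$. Hence $\|Hy\|^2\ge(x^2+\eta_0^2)(e^\top y)^2$, and

$$y^\top G(nn^\top)y\ge\frac{x^2-\eta_0^2}{x^2+\eta_0^2}\|Hy\|^2,\qquad n^\top G(nn^\top)n=\eta_0^2-x^2<0 .$$

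By compactness, there is $c>0$ such that $y^\top G(nn^\top)y\ge c\|y\|^2$ and $n^\top G(nn^\top)n\le-c$ for every unit $n\perp b$ with $nn^\top$ near $\mathcal Z$ and every $y\perp n,b$.

Write $V\in\mathcal K_b$ near $\mathcal Z$ as $(1-t)nn^\top+V_0$, where $n$ is its top eigenvector, $V_0\succeq0$ and $V_0n=V_0b=0$. With $r=t+\operatorname{tr}V_0$, expanding the quadratic $F$ gives

$$F(V)\ge F(nn^\top)+cr-h_s^2r^2 .$$

Here $n^\top Hn>x_0$, so $F(nn^\top)=\|(H-n^\top Hn)n\|^2\ge\eta_0^2$, with equality only on $\mathcal Z$. There is therefore a closed neighborhood $\mathcal N$ of $\mathcal Z$ in $\mathcal K$ such that $F\ge\eta_0^2$ on $\mathcal N\cap\mathcal K_b$, with equality exactly on $\mathcal Z$.

Let $P_\lambda$ minimize $\mathcal L_\lambda$ subject to $V_P\in\mathcal N$. Comparison with a lift of a point of $\mathcal Z$ gives $R(P_\lambda)-R^\star\le\lambda\eta_0^2$ and $F(V_{P_\lambda})\le\eta_0^2$. By lower semicontinuity, each limit point of $V_{P_\lambda}$ lies in $\mathcal K_b$, and hence in $\mathcal Z$. For small $\lambda$ the constraint is inactive, so $P_\lambda$ is a local minimizer. It is spurious because $V_{P_\lambda}\ne0$. □

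**Lemma 3** (Ordered spectral weights). *A monotone pair satisfies the inequalities of Theorem 1(a). Moreover, let $m(z)=\sum_jw_j/(h_j-z)$, and for real $a$ let $z_j$ be the unique solution of $m(z)=a$ in $(h_j,h_{j+1})$. Then $1/m'(z_j)$ is nondecreasing in $j$.*

*Proof.* The rank condition persists for $H_t=H+tbb^\top$. Its eigenvalues $h_j(t)$ are therefore simple, and their derivatives are the squared coordinates $w_j(t)>0$ of $b$ in its eigenbasis.

Let $x$ be the midpoint of $[h_j(t),h_{j+1}(t)]$. For unit $n\perp b$, the norm $\|(H-x)n\|=\|(H_t-x)n\|$ is at least half the length of this interval. Equality holds for a combination of the two adjacent eigenvectors that is orthogonal to $b$. Thus

$$\eta\Big(\frac{h_j(t)+h_{j+1}(t)}2\Big)=\frac{h_{j+1}(t)-h_j(t)}2 .\tag{3}$$

Monotonicity applies at this midpoint whenever $h_j(t)>0$. Increasing $t$ then gives $w_{j+1}(t)\ge w_j(t)$. Increasing $j$ at $t=0$ shows that the gaps are nondecreasing. For $t<0$ with $h_1(t)>0$, monotonicity and interlacing give

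$$h_2-h_1\ge h_2(t)-h_1(t)\ge h_1-h_1(t).$$

Letting $h_1(t)\downarrow0$ yields $h_2-h_1\ge h_1$.

For $a\ne0$, the $z_j$ are positive eigenvalues of $H_{-1/a}$, with eigenvectors $(H-z_j)^{-1}b$ and weights $a^2/m'(z_j)$. This proves the last claim, and $a=0$ follows by continuity. □

**Lemma 4** (Equilibrium certificate). *If $w_1<\dots<w_s$, the pair $(H_0,b)$ of Section 3 is regular.*

*Proof.* Write $H=H_0$. Let $V\in\mathcal K_b$ be stationary, let $G=G(V)$, and let $\Pi$ project onto $b^\perp$. Then $V$ minimizes $\langle\Pi G\Pi,\cdot\rangle$ on $\mathcal K_b$. It is therefore the identity on the negative eigenspace of $\Pi G\Pi$ and zero on the positive eigenspace. Consequently,

$$GV=-Q+bp^\top,\qquad Q=-\Pi G\Pi V\succeq0,\qquad p=VGb/\|b\|^2\perp b .$$

Since $x_1=0$, the first row of $G$ vanishes. Hence $b_1p_1=Q_{11}\ge0$.

Define the skew-symmetric matrix $\Omega$ by $\Omega_{ij}=b_ib_j/(x_i-x_j)$ for $i\ne j$. Equation (1) gives $\Omega b=b/2-\nu e_1$, and $b^\top\Omega b=0$ forces $\nu>0$. Therefore

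$$\operatorname{tr}(\Omega GV)=p^\top\Omega b=-\nu p_1\le0 .\tag{4}$$

On the other hand, $E:=\Omega H-H\Omega=W-bb^\top$, where $W=\operatorname{diag}(w_j)$. Skew-symmetry and then $Vb=0$ give

$$\begin{aligned}2\operatorname{tr}(\Omega GV)&=\operatorname{tr}\{V(HE+EH)\}-2\operatorname{tr}(EVHV)\\&=2\operatorname{tr}(VHW)-2\operatorname{tr}(WVHV)\\&=\sum_{i,j}(x_i-x_j)(w_i-w_j)V_{ij}^2+2\sum_ix_iw_i(V-V^2)_{ii}.\end{aligned}$$

Every term is nonnegative, so (4) forces $V$ to be diagonal. Since $Vb=0$ and all $b_j\ne0$, we get $V=0$. □

**Lemma 5** (Small penalty weights). *A Gaussian instance with $(H,b)$ regular is strictly benign.*

*Proof.* Let $\Gamma$ be an orthonormal basis of $\operatorname{range}(I-P)$, and let $N=H(\sigma^2I+H)^{-1}$. Gaussian conditioning and $\sigma^2\Sigma_X^{-1}=I-ANA^\top$ give

$$R(P)-R^\star=b^\top A^\top\Gamma(\Gamma^\top\Sigma_X^{-1}\Gamma)^{-1}\Gamma^\top Ab=\sigma^2b^\top V_P(I-NV_P)^{-1}b .\tag{5}$$

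Thus $\mathcal L_\lambda(P)=\Psi(V_P)$ for a smooth $\Psi$ with

$$\nabla\Psi(V)=\sigma^2\beta\beta^\top+\lambda G(V),\qquad\beta=(I-NV)^{-1}b .$$

Let $P$ be critical with positive semidefinite Hessian. We claim that $V_P$ is stationary for $\Psi$ on $\mathcal K$. Criticality says that $P$ commutes with $A\nabla\Psi(V_P)A^\top$. If the claim fails, this matrix has a unit eigenvector $An$ that lies either in $\operatorname{range}(I-P)$ with eigenvalue $\mu>0$, or in $\operatorname{range}(P)$ with eigenvalue $\mu<0$. The other range has dimension at least $s$ and is orthogonal to $An$. It therefore contains a unit vector $y\perp\operatorname{span}(A)$. Rotation through an angle $\theta$ in the plane of $An$ and $y$ changes $V_P$ by $-\operatorname{sign}(\mu)\sin^2\theta\,nn^\top$. This lowers the objective by $|\mu|\theta^2+o(\theta^2)$, a contradiction.

It remains to exclude nonzero stationary points $V_k$ of $\Psi$ along a sequence $\lambda_k\to0$. Testing against $V'=0$ gives

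$$\sigma^2\beta_k^\top V_k\beta_k+\lambda_k\langle G(V_k),V_k\rangle\le0 .$$

Hence $\|V_k\|_{\rm op}\ge1/2$ by (2), and $V_k\beta_k\to0$. It follows that $\beta_k=b+NV_k\beta_k\to b$. Along a subsequence, $V_k$ tends to some nonzero $V\in\mathcal K_b$.

Given $V'\in\mathcal K_b$, test against $\Pi_kV'\Pi_k$, where $\Pi_k$ projects onto $\beta_k^\perp$. The risk term is nonpositive, so $\langle G(V_k),\Pi_kV'\Pi_k-V_k\rangle\ge0$. In the limit, $V$ is stationary for $F$ on $\mathcal K_b$. This contradicts regularity. □

### A.3 Proof of Theorem 2

*Proof of (b).* First take all $w_j=1$, and put $\chi(z)=\prod_j(z-x_j)$. By (1), $z(\chi''-\chi')$ vanishes at every $x_j$. Comparing leading coefficients gives $z(\chi''-\chi')=-s\chi$. Hence $\chi''(0)=(1-s)\chi'(0)$, and $m_0=-\chi'/\chi$ satisfies

$$m_0'=m_0^2+m_0+s/z .\tag{6}$$

Let $\theta=(\rho-1)/4\le1$, $t=\theta/s$ and $H=H_0+tbb^\top\succ0$. Its characteristic polynomial is $\chi-t\chi'$, so

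$$\frac1{h_1}<\sum_j\frac1{h_j}=\frac1t+s-1<\frac{2s}\theta .$$

The eigenvalues of $H_0+2bb^\top$ solve $m_0=-1/2$. Since $m_0'>0$, equation (6) places them below $4s$. Thus $h_s<4s$ and $\kappa<8s^2/\theta$.

By (6) again, the weights of $b$ in the eigenbasis of $H$ are

$$\frac{m_0(h_j)^2}{m_0'(h_j)}=\frac1{1-t+st^2/h_j}.$$

Since $st^2/h_1<2\theta$ and $t\le1/2$, the imbalance is below $1+4\theta=\rho$.

Both bounds are strict, so they persist for strictly increasing $w$ close to $(1,\dots,1)$. For such $w$, Lemma 4 makes $(H_0,b)$ regular. Adding $tbb^\top$ does not change $F$ on $\mathcal K_b$, so Lemma 5 applies to $H$. □

*Proof of (a) and (c).* By Lemma 2 it suffices to treat monotone pairs. Normalize $h_1=1$. For $x\in[h_j,h_{j+1})$, set $g(x)=h_{j+1}-h_j$ and $w(x)=w_j$. By Lemma 3, both functions are nondecreasing and $g\ge1$. For $\rho\in(1,\infty]$, define

$$\gamma_\rho=\liminf_{x\to\infty}\ \inf\frac{\log g(x)}{\log x}\ge0 .$$

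The infimum is over monotone pairs of any dimension with $\kappa>x$ and imbalance at most $\rho$. Lemmas 6 and 7 show that $\gamma_\rho\ge1/2$ for finite $\rho$ and that $\gamma_\infty\ge1/\pi$.

For $0<\gamma<\min(\gamma_\rho,1)$, we therefore have $g(x)\ge cx^\gamma$ on $[1,\kappa)$, with $c>0$ depending only on $\rho$ and $\gamma$. Hence

$$s-1=\int_1^\kappa\frac{dx}{g(x)}\le\frac{\kappa^{1-\gamma}}{c(1-\gamma)} .$$

Taking $\gamma$ close to $1/2$ proves (a), and taking it close to $1/\pi$ proves (c). □

The two lemmas concern *Herglotz functions*, the holomorphic maps of the upper half-plane into itself. We use the following classical facts (Donoghue, 1974; Aronszajn & Donoghue, 1956; Garnett, 2007, Chapter II).

- **(H1)** Such a function has the form $f(z)=c_0+c_1z+\int\big(\frac1{x-z}-\frac x{1+x^2}\big)d\mu(x)$, with $c_0$ real, $c_1\ge0$ and $\mu\ge0$. It has finite nonzero boundary values almost everywhere, and $\operatorname{Im}f(x)/\pi$ is the density of the absolutely continuous part of $\mu$.
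- **(H2)** The family with $f(i)=i$ is compact under locally uniform convergence. Convergence of Herglotz functions implies vague convergence of their measures.
- **(H3)** The function $\log f$ has a representation as in (H1) with $c_1=0$ and measure $\pi^{-1}\arg f(x)\,dx$.
- **(H4)** Herglotz functions belong to the Smirnov class, which is an algebra. For a nonzero member $\phi$, the boundary function $\log|\phi|$ is Poisson integrable, and its Poisson integral dominates $\log|\phi|$.

The hyperbolic distance $d_{\rm h}$ on the upper half-plane satisfies

$$e^{d_{\rm h}(z,z')}=\sup_{a\in\mathbb Q}\frac{\operatorname{Im}z\,|z'-a|^2}{\operatorname{Im}z'\,|z-a|^2},\qquad|z-z'|=2\sqrt{\operatorname{Im}z\operatorname{Im}z'}\,\sinh\frac{d_{\rm h}(z,z')}2 .\tag{7}$$

In particular, $d_{\rm h}(z,z')\ge|\log(\operatorname{Im}z/\operatorname{Im}z')|$, with equality only when the real parts agree.

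**Lemma 6** (Scaling limit). *Suppose $\gamma_\rho<\gamma<1/2$. There are a Herglotz function $f$ with measure supported on $[0,\infty)$ and a nondecreasing function $\widehat g$ on $(1,\infty)$ with $1\le\widehat g(x)\le x^\gamma$, such that the following holds. On a set of full measure in $(1,\infty)$, we have $v(x):=\operatorname{Im}f(x)>0$ and*

$$d_{\rm h}(f(x),f(x'))\le\log\frac{\widehat g(x')}{\widehat g(x)},\qquad x<x'.\tag{8}$$

*If $\rho<\infty$, then $v\widehat g$ is also constant almost everywhere on $(1,\infty)$.*

*Proof.* We first choose a scale. Take a sequence of pairs and points $T\to\infty$ with $g(T)=T^{\gamma_\rho+o(1)}$. Let $M=\sqrt{\log T}$ for finite $\rho$, and $M=0$ otherwise. Let $S$ maximize the upper semicontinuous function $g(x)w(x)^Mx^{-\gamma}$ on $[\sqrt T,T]$. Comparison with $\sqrt T$ gives

$$S^\gamma\le T^{\gamma/2+o(1)}\frac{g(T)}{g(\sqrt T)}\le T^{(\gamma+\gamma_\rho)/2+o(1)} .$$

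Thus $T/S\to\infty$, while $g(S)/S\le g(T)/\sqrt T\to0$.

For the $k$th pair, put $\widehat g_k(x)=g(Sx)/g(S)$. Maximality gives $1\le\widehat g_k(x)\le x^\gamma$ on $[1,T/S]$. For finite $\rho$, it also gives $1\le w(Sx)/w(S)\le x^{\gamma/M}\to1$. The rescaled gaps $[h_j/S,h_{j+1}/S)$ have lengths tending to zero, locally uniformly on $[1,\infty)$.

Let $f_k(z)=\alpha_km(Sz)+\alpha_k'$, with $\alpha_k>0$ and real $\alpha_k'$ chosen so that $f_k(i)=i$. By (H2) and Helly's theorem, we may assume that $f_k\to f$ and $\widehat g_k\to\widehat g$ pointwise. The measure of $f$ is supported on $[0,\infty)$, so $f$ is not constant.

Fix a real $a$. The measure of the Herglotz function $1/(a-f_k)$ has one atom in each rescaled gap, located where $f_k=a$ and of mass $1/f_k'$. By Lemma 3, these masses are nondecreasing. Spread each atom uniformly over its gap. This preserves the vague limit on $(1,\infty)$ and gives a density $\omega_k/\widehat g_k$ with $\omega_k$ nondecreasing. Moreover,

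$$\omega_k(x)\le(x+1)^\gamma\int_x^{x+1}\frac{\omega_k}{\widehat g_k},$$

which is bounded in $k$ for each $x>1$. By Helly's theorem and dominated convergence, the measure of $1/(a-f)$ is absolutely continuous on $(1,\infty)$, with density $\omega^{(a)}/\widehat g$ for some nondecreasing $\omega^{(a)}$. By (H1),

$$\frac{\widehat g(x)\,v(x)}{|f(x)-a|^2}=\pi\omega^{(a)}(x)\quad\text{almost everywhere.}\tag{9}$$

Suppose $\omega^{(0)}$ vanished on an interval. Then $-1/f$ would extend holomorphically across it with real values. So $f$ would be holomorphic near some point of the interval and take a real value $a$ there. The measure of $1/(a-f)$ would then have an atom, a contradiction. Hence $\omega^{(0)}>0$ on $(1,\infty)$, and $v>0$ almost everywhere.

Using (9) for all rational $a$ in (7) gives (8). Finally, apply the same spreading argument to $f_k$ itself, whose masses are proportional to $w_j$. For finite $\rho$, we have $w(Sx)/w(S)\to1$, so the limiting $\omega$ is constant. Hence $v\widehat g$ is constant. □

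**Lemma 7** (Growth of the limit). *If $f$ and $\widehat g$ have the properties in Lemma 6 with $0<\gamma<1/2$, then $v\widehat g$ is not almost everywhere constant, and $\gamma\ge1/\pi$.*

*Proof.* Suppose $v\widehat g$ is constant. The right side of (8) then equals $\log(v(x)/v(x'))$, so $\operatorname{Re}f$ equals a constant $a$ almost everywhere on $(1,\infty)$. Thus $\arg(f-a)=\pi/2$ there. On the negative axis $f$ is real and strictly increasing, so $\arg(f-a)$ is identically $0$ or identically $\pi$ near $-\infty$.

Outside a bounded set, these are the boundary arguments of $iz^{-1/2}$ or of $iz^{1/2}$. By (H3), the ratio of $f-a$ to one of these functions tends to a positive constant at infinity. Hence $\widehat g(x)\asymp x^{1/2}$ or $\widehat g(x)\asymp x^{-1/2}$. Both contradict $1\le\widehat g(x)\le x^\gamma$.

For the second claim, fix $\tau>0$ and put $\Delta(z)=f(e^\tau z)-f(e^{-\tau}z)$. Set $\psi(r)=\log v(e^r)$ and $\Lambda(r)=\log\widehat g(e^r)$ for $r>0$, and extend both by zero. Then $0\le\Lambda(r)\le\gamma|r|$, and (8) gives $|\psi(r)|\le c(1+|r|)$ almost everywhere. We bound $|\Delta(-e^t)|$ from both sides as $t\to\infty$.

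*Lower bound.* Keeping only the part of the measure on $(1,\infty)$ in (H1) gives

$$|\Delta(-e^t)|\ge\frac{2\tau}\pi\int_0^\infty K_1(t-r)e^{\psi(r)}dr,\qquad K_1(t)=\frac{\sinh\tau}{2\tau(\cosh t+\cosh\tau)} .$$

Here $K_1$ is a probability density, and the mass omitted at $r<0$ is $O(e^{-t})$. Jensen's inequality yields

$$\log|\Delta(-e^t)|\ge\log\frac{2\tau}\pi+(K_1*\psi)(t)+o(1).\tag{10}$$

*Upper bound.* By (H1),

$$\frac{\zeta\{f(\zeta^2)-f(-1)\}}{\zeta^2+1}=c_1\zeta+\frac12\int\Big(\frac1{\sqrt x-\zeta}+\frac1{-\sqrt x-\zeta}\Big)\frac{d\mu(x)}{1+x}$$

is a Herglotz function of $\zeta$. So are $\zeta$ and $-1/\zeta$. Hence $f(\zeta^2)$ and $\Delta(\zeta^2)$ are in the Smirnov class. The boundary values at $\pm\zeta$ are conjugate, so (H4) at $\zeta=ie^{t/2}$ gives

$$\log|\Delta(-e^t)|\le\int_{\mathbb R}K_2(t-r)\log|\Delta(e^r)|\,dr,\qquad K_2(t)=\frac1{2\pi\cosh(t/2)} .$$

By Poisson integrability, the range $r<\tau$ contributes $O(e^{-t/2})$.

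Put $J(r)=\Lambda(r+\tau)-\Lambda(r-\tau)$ and $k=\frac12\coth(\gamma\tau)$. The concave function $\log(2\sinh(y/2))$ lies below its tangent at $y=2\gamma\tau$, which has slope $k>0$. For almost every $r>\tau$, equations (7) and (8) therefore give

$$\log|\Delta(e^r)|\le\frac{\psi(r+\tau)+\psi(r-\tau)}2+\log(2\sinh\gamma\tau)+k\{J(r)-2\gamma\tau\}.$$

Let $K_3(t)=\{K_2(t+\tau)+K_2(t-\tau)\}/2$. Combining the upper bound with (10),

$$\log\frac{\tau}{\pi\sinh\gamma\tau}\le\{(K_3-K_1)*\psi\}(t)+k\{(K_2*J)(t)-2\gamma\tau\}+o(1).\tag{11}$$

*Averaging.* Write $\mathsf A_\epsilon\phi=\epsilon\int_0^\infty e^{-\epsilon t}\phi(t)\,dt$. Suppose $\phi$ vanishes near $-\infty$ and grows at most linearly, and $K$ is an even probability density with exponential tails. Then

$$\mathsf A_\epsilon(K*\phi)=\mathsf A_\epsilon\phi+O(\epsilon).$$

Indeed, extending either integral to $\mathbb R$ changes it by $O(\epsilon)$, convolution multiplies the extended integral by $\int e^{-\epsilon t}K(t)\,dt=1+O(\epsilon^2)$, and $\mathsf A_\epsilon\phi=O(1/\epsilon)$.

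This applies to $K_1$, $K_2$ and $K_3$. Since $\mathsf A_\epsilon\Lambda\le\gamma/\epsilon$, we also have

$$\mathsf A_\epsilon J=2\sinh(\epsilon\tau)\,\mathsf A_\epsilon\Lambda+O(\epsilon)\le2\gamma\tau+O(\epsilon).$$

Averaging (11) and letting $\epsilon\to0$ gives $\tau\le\pi\sinh\gamma\tau$. Letting $\tau\to0$ gives $\gamma\ge1/\pi$. □

### A.4 Proof of Proposition 1

*Proof.* Suppose that $V_0$ is a projector of rank $r$ whose lift $P_0$ satisfies

$$\mathcal L_\lambda(P_0)<R^\star+\lambda h_1^2/4 .\tag{12}$$

On the compact sublevel set $\{\mathcal L_\lambda\le\mathcal L_\lambda(P_0)\}$, Lemma 1 gives $\operatorname{tr}(V_P-V_P^2)<1/4$. No eigenvalue of $V_P$ equals $1/2$ there. The part on which exactly $r$ eigenvalues exceed $1/2$ is thus nonempty, compact and relatively open. A minimizer $P$ on this part is a local minimizer of $\mathcal L_\lambda$, and it is spurious if $r\ge1$. It also satisfies

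$$\operatorname{tr}(A^\top PA)=\operatorname{tr}(I-V_P)\le s-r+2\operatorname{tr}(V_P-V_P^2)\le s-r+\tfrac12 .$$

It remains to choose $V_0$ for each claim. The choice $V_0=I$ has zero penalty, so it satisfies (12) for large $\lambda$.

If $\kappa<s$, two adjacent eigenvalues of $H$ differ by less than $h_1$. Take a unit $n\perp b$ in the span of their eigenvectors. Then $F(nn^\top)<h_1^2/4$, so $V_0=nn^\top$ satisfies (12) for every $\lambda>0$.

Finally, split $[h_1,h_s]$ into $k=\lfloor(\kappa-1)^2\rfloor+1$ intervals of equal length. Let $I-V_0$ project onto the span of the spectral components of $b$ in these intervals. Then $V_0b=0$ and $s-r\le k$. The value $F(V_0)$ is a sum of at most $k$ variances, each of a distribution on one interval. Hence

$$F(V_0)\le k\Big(\frac{(\kappa-1)h_1}{2k}\Big)^2<\frac{h_1^2}4 ,$$

which gives (12) and the last claim. □
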